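# The Price of Non-Adaptivity in Recovery from Edit Distance Oracles over Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown string $s$ of length at most $n$ over an alphabet of size $\sigma$ is to be recovered from its distances to query strings of length $O(n)$. If the queries are fixed in advance, the answers form a lossless embedding of $s$. Adaptively, $\tilde O(n+\sigma)$ queries suffice. For binary strings, non-adaptive queries are known to be as good as adaptive ones up to a logarithmic factor. We show that over large alphabets they are polynomially worse.

For the edit distance, every non-adaptive algorithm needs $\sigma\cdot\min\{\sigma,n\}\cdot n^{-o(1)}$ queries. When $\sigma\ge n$, this matches, up to the $n^{o(1)}$ factor, an upper bound of $\sigma n$ that uses one extra character. For the insertion–deletion distance, the non-adaptive query complexity is $\sigma^2n^{1-o(1)}$ for every $\sigma\ge2$, and $\Theta(n)$ for every fixed alphabet. The lower bounds hold for randomized algorithms with arbitrary extra characters.

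At $\sigma=n$, the two oracles therefore need $n^{2-o(1)}$ and $n^{3-o(1)}$ non-adaptive queries, against $O(n\log n)$ adaptive ones. For the edit distance, two randomized rounds with one extra character already achieve $O(n\log n)$. The main tool is a family of $2^{\Omega(n)}$ two-letter Toeplitz words that almost every query fails to tell apart.

## 1 Introduction

We consider the exact recovery of a string from a distance oracle. There is an unknown string $s\in\Sigma^{\le n}$, and for each query string $q$ the oracle returns $d(s,q)$. For the Hamming distance this is the coin-weighing or Mastermind problem. Hu, Li, Woodruff, Zhang and Zhang [HLWZZ23] initiated its study for *non-decomposable* distances, such as the edit distance, whose value depends on an optimal alignment.

Non-adaptive algorithms are of special interest. If fixed queries $q_1,\dots,q_M$ determine every input, then $s\mapsto(d(s,q_1),\dots,d(s,q_M))$ is an injective Lipschitz map into $\mathbb R^M$. Hu et al. proposed this map as an embedding for natural language processing. In that setting the alphabet is a vocabulary, and is usually larger than the length of the input.

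The binary case is understood up to a logarithmic factor. Counting gives a lower bound of $\Omega(n/\log n)$, and $2n+2$ non-adaptive binary queries suffice [HLWZZ26]. Much less is known for an alphabet of size $\sigma$. Hu et al. suggested that encoding the alphabet costs a factor between $\log\sigma$ and $\sigma$, and asked whether a better strategy exists [HLWZZ23, Section 9]. Without extra characters, the known non-adaptive upper bounds are $O(\sigma n^2)$ [RL23] and $O(\sigma^2n)$ [HLWZZ26]. To our knowledge, the only lower bounds come from counting, and they apply to adaptive algorithms as well.

In this paper we prove lower bounds that separate non-adaptive from adaptive recovery. They show that a polynomial dependence on the alphabet multiplies the dependence on $n$.

### 1.1 Our Contribution and Results

**Assumptions.** The alphabet $\Sigma$ has size $\sigma\ge2$ and is known. The bound $n$ is known and sufficiently large, but the length of $s$ is unknown. The oracle measures the distance to $s$ itself, not to an encoding of $s$. As in [HLWZZ23], queries have length at most $Cn$ for some $C\ge1$; we keep the dependence on $C$ explicit. A randomized algorithm must recover every input with probability at least $2/3$. Our lower bounds allow queries to use any number of characters outside $\Sigma$.

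We study the edit (Levenshtein) distance $d_L$ and the insertion–deletion (*indel*) distance $d_I$. The latter disallows substitutions and measures the longest common subsequence (LCS).

#### 1.1.1 Non-Adaptive Recovery from the Edit Distance

**Theorem 1.1 (Edit Distance).** *Any randomized non-adaptive algorithm that recovers $s\in\Sigma^{\le n}$ from edit distance queries of length at most $Cn$ makes at least*
$$\frac{\sigma\cdot\min\{\sigma,n\}}{C\cdot 2^{O(\sqrt{\log n})}}$$
*queries. With one extra character, $\sigma n$ deterministic non-adaptive queries of length $n$ suffice.*

The upper bound is the one-hot version of a construction in [HLWZZ23]. For constant $C$ and $\sigma\ge n$, the theorem says that this construction is optimal up to $n^{o(1)}$. In particular, an overhead of $\log\sigma$ over the binary case is impossible. For $\sigma<n$ our bounds do not match, and for $\sigma\le\sqrt n$ the lower bound does not improve on counting.

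Taking $C=1$ gives a lower bound of $\sigma\min\{\sigma,n\}\,n^{-o(1)}$ on the metric dimension of the Levenshtein graph on $\Sigma^{\le n}$. The lower bound of Ruth and Lladser [RL23] was $\Omega(n\log\sigma/\log n)$.

#### 1.1.2 Non-Adaptive Recovery from the Indel Distance

Without substitutions, we determine the complexity up to $n^{o(1)}$ for all alphabet sizes. The dependence on $\sigma$ becomes quadratic.

**Theorem 1.2 (Indel Distance).** *Any randomized non-adaptive algorithm that recovers $s\in\Sigma^{\le n}$ from indel distance queries of length at most $Cn$ makes at least*
$$\frac{\sigma^2 n}{C^2\cdot 2^{O(\sqrt{\log n})}}$$
*queries. It also makes $\Omega(n)$ queries, whatever their lengths. Without extra characters, $O(\sigma^2n)$ deterministic non-adaptive queries of length at most $3n$ suffice.*

The upper bound applies the binary scheme of [HLWZZ26] to every pair of letters. For a fixed alphabet the complexity is thus $\Theta(n)$. The logarithmic saving that coin weighing gives for the Hamming distance is not available here.

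#### 1.1.3 The Role of Adaptivity

Known algorithms for subsequence queries recover $s$ adaptively from either oracle with $O(n\log\sigma+\sigma\log n)$ queries [SS95, RR23]. For the edit distance, a second round already removes the cost shown in Theorem 1.1.

**Theorem 1.3 (Two Rounds).** *There is a randomized two-round algorithm, using one extra character, that recovers any $s\in\Sigma^{\le n}$ with probability at least $1-1/n$ from $\sigma+O(n\log n)$ edit distance queries of length at most $n$.*

Let $\sigma=n^{\beta}$ and let queries have length $O(n)$. The gap between adaptive and non-adaptive recovery is then polynomial for every $\beta>1/2$ under the edit distance, and for every $\beta>0$ under the indel distance.

**Summary.** Table 1 collects the results.

*Table 1: Query complexity with queries of length $O(n)$. #EC is the number of extra characters used by the upper bound.*

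| Oracle | Rounds | Lower bound | Upper bound | #EC | Position |
|---|---|---|---|---|---|
| Edit | 1 | $\sigma\min\{\sigma,n\}\,n^{-o(1)}$ | $\sigma n$ | 1 | Section 6 |
| Indel | 1 | $\sigma^2n^{1-o(1)}$ and $\Omega(n)$ | $O(\sigma^2n)$ | 0 | Section 7 |
| Edit | 2, randomized | – | $\sigma+O(n\log n)$ | 1 | Section 4 |
| Both | any | – | $O(n\log\sigma+\sigma\log n)$ | 0 | [RR23] |

### 1.2 Paper Roadmap

Section 2 fixes notation and Section 3 explains the ideas. Section 4 treats adaptive queries. Section 5 constructs the hard instances and proves the lemma on which both main lower bounds rest. Sections 6 and 7 treat the edit and indel distances. Sections 8 and 9 discuss related work and open problems.

## 2 Preliminaries

Logarithms are to base 2. We write $|s|$ for the length of $s$, $s[i]$ for its $i$-th letter, and $s[i,j]$ for a substring. The *density* of a letter in a non-empty string is the fraction of positions that carry it.

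**Definition 2.1 (Distances).** The edit distance $d_L(s,q)$ is the least number of insertions, deletions and substitutions that turn $s$ into $q$. The indel distance is $d_I(s,q)=|s|+|q|-2\,\mathrm{LCS}(s,q)$.

**Definition 2.2 (Matching).** A *matching* of $s$ and $q$ is a pair of factorizations
$$s=u_0c_1u_1\cdots c_ku_k,\qquad q=v_0c_1v_1\cdots c_kv_k,$$
where $k\ge0$, the $c_i$ are letters, and the $u_i,v_i$ are possibly empty strings.

Splitting an alignment at its equal pairs gives the standard formula
$$d_L(s,q)=\min_{\text{matchings}}\ \sum_{i=0}^k\max\{|u_i|,|v_i|\}.\tag{1}$$

Suppose that $s$ uses only two letters $c$ and $e$, and let $w(\cdot)$ count the occurrences of $e$. Once the matched $c$'s are chosen, we can match $\min\{w(u_i),w(v_i)\}$ copies of $e$ in the $i$-th gap. Hence
$$\mathrm{LCS}(s,q)=w(s)+w(q)+\max\Big(k-\sum_{i=0}^k\max\{w(u_i),w(v_i)\}\Big),\tag{2}$$
where the outer maximum is over matchings in which every $c_i$ equals $c$.

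## 3 Our Techniques

**Hiding in two letters.** Our hard input uses only two letters $a,b$, chosen at random from $\Sigma$. It carries $\Omega(n)$ random bits, while an answer carries $O(\log n)$. A query of length $O(n)$ contains only $O(n/\sigma)$ copies of $a$ and $b$ on average. We want to show that such a query usually reveals nothing about the random bits.

This is false for a uniformly random string over $\{a,b\}$. A query can contain a short pattern for each of many letters. The optimal alignment slides the relevant pattern to its best position in $s$, and the quality of that position depends on the random bits.

**Fixed best positions.** We therefore give every pattern a best position that does not depend on the random bits. The obvious attempt is to insert long runs of $a$ and of $b$. This does not work directly. Scattered copies of $b$ in the query cannot be matched inside a long run of $a$, so the run constrains the rest of the alignment.

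We use a Toeplitz construction instead. Every block at scale $j+1$ begins with the $a$-richest and the $b$-richest block of scale $j$. This holds also inside the richest blocks themselves, so every region serves both letters at all smaller scales.

**Transferring an alignment.** An optimal alignment of $q$ with $s$ specifies a sequence of matched letters, with an upper bound on each gap between them. We show that any other input $s'$ with the same coarse data meets the same specification. There are three steps.

1. We group the matched letters into clusters that are far apart relative to their sizes.
2. We compress a cluster of $k$ equal letters into a richest block of length $k\cdot n^{o(1)}$.
3. We move all clusters at once to copies of these blocks in $s'$.

**The two exponents.** Under the edit distance, this argument can fail in two ways. The query may contain many copies of $a$ or $b$, or have almost the same length as $s$; this has probability about $1/\sigma$. It may also contain $a$ and $b$ close together, which has probability about $n/\sigma^2$.

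Under the indel distance, the more frequent of the two letters only measures the gaps, so every cluster consists of the other letter. The failure probability drops to about $1/\sigma^2$.

## 4 Recovery with Adaptive Queries

The empty query reveals $|s|$. For both distances, $q$ is a subsequence of $s$ exactly when $d(s,q)=|s|-|q|$. Richomme and Rosenfeld [RR23, Theorem 3.1] recover a string of length $n$ with at most $n\lceil\log\sigma\rceil+\sigma(2+\lfloor\log(n+1)\rfloor)$ adaptive subsequence tests. Tests longer than $n$ need not be asked. This gives the last row of Table 1.

For two rounds we use the elimination decoder from group testing [AJS19].

**Proof of Theorem 1.3.** Let $\#\notin\Sigma$. In the first round, query $c^n$ for every $c\in\Sigma$. The answer is $n-n_c$, where $n_c$ is the number of $c$'s in $s$. This also gives $\ell=|s|$.

In the second round, for each $c$ with $n_c\ge1$, ask $\lceil216\,n_c\ln n\rceil$ independent queries of length $\ell$. Each position of such a query is $c$ with probability $\pi=1/(36n_c)$, independently, and is $\#$ otherwise. *Eliminate* the pair $(i,c)$ if one of these queries has $q[i]=c$ and answer $\ell$. If $s[i]=c$, the pair is never eliminated, since $q[i]=c$ forces $d_L(s,q)<\ell$.

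Now let $s[i]\ne c$, and condition on $q[i]=c$. Suppose $d_L(s,q)<\ell$, and take an optimal matching, with $k$ matched letters. Since the lengths are equal,
$$\Delta:=\sum_t(|u_t|-|v_t|)_+=\sum_t(|v_t|-|u_t|)_+ .$$
By (1) the cost is $\ell-k+\Delta$, so $k\ge\Delta+1$. Every matched position of $q$ lies in the set $S_\Delta$ of positions within distance $\Delta$ of a $c$ in $s$. This set has at most $(2\Delta+1)n_c$ elements, and $i\notin S_0$. So for some $\Delta\ge0$, the query has at least $\max\{1,\Delta\}$ copies of $c$ in $S_\Delta\setminus\{i\}$. The probability of this is at most
$$n_c\pi+\sum_{\Delta\ge1}\binom{3\Delta n_c}{\Delta}\pi^\Delta\le\frac1{36}+\sum_{\Delta\ge1}4^{-\Delta}<\frac12 .$$

Each query for $c$ therefore eliminates $(i,c)$ with probability at least $\pi/2$, and the pair survives all of them with probability at most $n^{-3}$. There are at most $n^2$ pairs with $n_c\ge1$. So with probability at least $1-1/n$, exactly the pairs $(i,s[i])$ survive. ∎

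## 5 The Hard Instances

We use the parameters
$$R=4\big\lceil2^{\sqrt{\log n}}\big\rceil,\quad J=\lfloor\log_R(n/8)\rfloor,\quad E=4^JR^2,\quad D=64E\log n,\quad \Lambda=4D\log n .$$
Since $J\le\sqrt{\log n}$, we have $\Lambda=2^{O(\sqrt{\log n})}$. Note that $\Lambda\ge8R$ and $\Lambda\ge2E$, and that $J\ge1$ for large $n$.

### 5.1 Blocks and Hosts

Fix distinct letters $a,b$. For $c\in\{a,b\}$, define
$$U_0^c=c,\qquad U_{j+1}^c=U_j^a\,U_j^b\,(U_j^c)^{R-2}.$$

**Definition 5.1 (Blocks and Hosts).** A *$0$-block* is one of the letters $a,b$. A *$(j+1)$-block* is a string $U_j^aU_j^bW_1\cdots W_{R-2}$, where the $W_i$ are $j$-blocks. A *host* is a prefix of a concatenation of $J$-blocks whose length lies in $[n/2,n]$.

The *margins* of a host are its first and last $\lceil n/8\rceil$ letters. Two hosts are *similar* if they have the same length, the same margins, and the same number of $a$'s.

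A $j$-block has length $R^j$, and each $U_j^c$ is a $j$-block. A $J$-block has $(R-2)^J$ *free* positions that can be filled arbitrarily; its other letters are fixed. Hosts have the following properties.

- **(H1)** Any $R$ consecutive letters include both $a$ and $b$, because every $1$-block begins with $ab$. In particular, each letter occurs at least $n/(4R)$ times.
- **(H2)** For $j<J$, a host is a prefix of a concatenation of $(j+1)$-blocks. It contains at least one of them entirely, and each of them contains $U_j^a$ and $U_j^b$ at fixed offsets.
- **(H3)** At least $n/8$ free positions lie outside the margins.

For (H3), note that an incomplete last $J$-block lies inside a margin, and that at most a $2J/R$ fraction of a $J$-block is fixed. So the count is at least $n/2-2\lceil n/8\rceil-2Jn/R\ge n/8$.

**Lemma 5.2 (Compression).** *Let $c\in\{a,b\}$. Let $W$ be a concatenation of one or more $j$-blocks in which some occurrences of $c$ are marked. Suppose that $W$ is a single block or has at most $(R/4)^j$ marks. Then $W$ can be turned into $U_j^c$ by deleting unmarked letters and overwriting unmarked letters with $c$.*

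*Proof.* We use induction on $j$. If $j=0$, there is at most one mark. Keep the marked letter, or any one letter if there is no mark, make it $c$, and delete the rest.

For $j\ge1$, write $W=U_{j-1}^aU_{j-1}^bW'$, where $W'$ consists of at least $R-2$ blocks of level $j-1$. Call a group of consecutive blocks of $W'$ *admissible* if it is a single block or has at most $(R/4)^{j-1}$ marks. It suffices to split $W'$ into exactly $R-2$ admissible groups, since by induction each group can be turned into $U_{j-1}^c$.

If $W$ is a single block, split $W'$ into single blocks. Otherwise, take a split into the least possible number $g$ of admissible groups. Any two adjacent groups together have more than $(R/4)^{j-1}$ marks. Hence $\lfloor g/2\rfloor<R/4$, and so $g\le R/2\le R-2$. Cutting an admissible group in two gives admissible groups, so we can refine the split to have exactly $R-2$ groups. ∎

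### 5.2 The Transfer Lemma

A *weight* $w$ is either the length of a string, or its number of occurrences of one letter $e\in\{a,b\}$.

**Definition 5.3 (Template).** A *template* is a sequence $\tau=(g_0,c_1,g_1,\dots,c_k,g_k)$ of letters $c_i\in\{a,b\}$ and *budgets* $g_i\ge0$. If $w$ counts the letter $e$, we require $c_i\ne e$ for all $i$.

The template *fits* $s$ if $s=u_0c_1u_1\cdots c_ku_k$ with $w(u_i)\le g_i$ for all $i$. It is *separated* if
$$g_i+\dots+g_{i'-1}\ge\Lambda(i'-i)$$
whenever $i<i'$ and $c_i,\dots,c_{i'}$ are not all equal.

**Lemma 5.4 (Transfer).** *Let $s,s'$ be similar hosts. Let $\tau$ be a separated template with $k\le n/\Lambda^2$ letters and $\sum_ig_i\ge w(s)+\Lambda k$. If $\tau$ fits $s$, then it fits $s'$.*

*Proof.* By similarity, $w(s)=w(s')$. So the case $k=0$ is immediate, and we assume $k\ge1$. Fix a factorization $s=u_0c_1\cdots c_ku_k$ that witnesses the fit.

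**Step 1: Clusters.** Add dummy indices $0$ and $k+1$, and regard $g_i$ as lying between the indices $i$ and $i+1$. We maintain a partition of $\{0,\dots,k+1\}$ into intervals, called *clusters*, starting from singletons.

The *size* $|K|$ of a cluster is its number of non-dummy indices. The two clusters that contain a dummy index are *end clusters* and have rank $\infty$. The others are *ordinary* and have rank $|K|$. A budget is *inner* if it lies inside a cluster, and *outer* otherwise. The *distance* between two clusters is the sum of the outer budgets between them.

We repeat the following operation while possible. Take two clusters, not both end clusters, whose distance is less than $D$ times the smaller of their ranks. Merge them, together with all clusters between them.

Pay for the budgets that become inner by charging $D$ to each index of the cluster of smaller rank. After a charge, the index lies in an ordinary cluster at least twice as large, or in an end cluster, where it is never charged again. So each index is charged at most $\log k+1\le\log n$ times. Every final cluster $K$ therefore satisfies
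$$\text{(sum of the inner budgets of }K)\le D|K|\log n=\Lambda|K|/4.\tag{3}$$

All letters of an ordinary cluster are equal. Otherwise $|K|\ge2$, and separation would make the sum in (3) at least $\Lambda(|K|-1)\ge\Lambda|K|/2$.

Let $K_0,\dots,K_{r+1}$ be the final clusters from left to right, where $K_0$ and $K_{r+1}$ are the end clusters.

**Step 2: A substring of $s'$ for each cluster.** If $K_0=\{0,\dots,i\}$, let $Z_0=u_0c_1\cdots u_{i-1}c_i$, which is empty when $i=0$. By (3), $w(Z_0)\le\Lambda|K_0|/2$. By (H1), its length is at most
$$R(\Lambda k/2+1)\le R\Lambda k\le n/8 .$$
So $Z_0$ lies in a margin of $s$, and is a prefix of $s'$ too. Define the suffix $Z_{r+1}$ symmetrically.

Now let $K_t=\{i,\dots,i'\}$ be ordinary, with common letter $c$. Let $j$ be least with $(R/4)^j\ge|K_t|$. Since $R^{J+1}>n/8$, we have $(R/4)^{J-1}\ge n/(2E)\ge k$, and so $j<J$. By the minimality of $j$,
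$$h_t:=R^{j+1}\le E|K_t| .$$

Mark the letters $c_i,\dots,c_{i'}$ in $s$, extend $s$ to a concatenation of $j$-blocks, and apply Lemma 5.2. Deleting a letter, or overwriting it with $c$, does not increase the weight between consecutive marks. Hence $U_j^c$ has a substring
$$Z_t=c_iz_ic_{i+1}\cdots z_{i'-1}c_{i'},\qquad w(z_p)\le g_p\ \text{ for } i\le p<i'.$$
Its weight is at most $h_t\le\Lambda|K_t|/2$.

By (H2), $Z_t$ occurs in $s'$ once every $h_t$ positions, starting within the first $h_t$ positions and continuing into the last $2h_t$. This gives the following property.

> $(\ast)$ For every $\theta\in[0,w(s')]$, some occurrence of $Z_t$ in $s'$ is preceded by a prefix whose weight is within $2E|K_t|$ of $\theta$.

**Step 3: Placing all clusters.** Let $y_t$ be the distance from $K_0$ to $K_t$, with $y_0=0$, and let $Y=y_{r+1}$. The outer budget between $K_t$ and $K_{t+1}$ is then $y_{t+1}-y_t$. Put
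$$X=w(s')-\sum_{t=0}^{r+1}w(Z_t).$$
By (H1), $w(s')\ge n/(4R)\ge\Lambda k$. Combining this with Step 2, with (3), and with the assumption on $\sum_i g_i$, we obtain
$$X\ge\Lambda k/2\ge2Dk,\qquad Y\ge w(s')+3\Lambda k/4\ge X+2Dk.\tag{4}$$

For $1\le t\le r$, let $I_t$ be the open interval with center $y_t$ and radius $D|K_t|$. Since no further merge is possible, $I_t\subseteq(0,Y)$. For the same reason, $I_t$ does not contain the center of any other ordinary cluster of size at least $|K_t|$. The union $H$ of these intervals has measure $\eta\le2Dk$.

Define a continuous function $\varphi$ on $[0,Y]$ with $\varphi(0)=0$. Give it slope $1/2$ on $H$, and slope $(X-\eta/2)/(Y-\eta)$ elsewhere. By (4), the second slope lies in $[0,1]$. Also $\varphi(Y)=X$.

Say that $t$ is *settled* if some occurrence of $Z_t$ in $s'$ is preceded by a prefix of weight exactly
$$\theta_t=\varphi(y_t)+\sum_{t'<t}w(Z_{t'}).$$
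The indices $0$ and $r+1$ are settled by the prefix $Z_0$ and the suffix $Z_{r+1}$.

We settle the ordinary clusters in order of non-increasing size. As long as $\varphi$ is non-decreasing, $\theta_t$ lies in $[0,w(s')]$. By $(\ast)$ we can then settle $t$ by adding to $\varphi$ the tent function
$$y\mapsto\varepsilon_t\max\Big\{0,\ 1-\frac{|y-y_t|}{D|K_t|}\Big\},\qquad\text{for some }|\varepsilon_t|\le2E|K_t|.$$
This function vanishes at $0$, at $Y$, and at all centers settled earlier. It changes the slope of $\varphi$ only on $I_t$, and by at most $2E/D$.

We bound the total change of slope at a point $y$. Consider the clusters with size in $[2^p,2^{p+1})$ whose interval contains $y$. Their centers lie in an open interval of length $4D2^p$ and are at least $D2^p$ apart, so there are at most four of them. There are at most $\log n$ values of $p$. The total change is therefore at most $8E\log n/D=1/8$. Thus the slope on $H$ always stays in $[3/8,5/8]$, and the process runs to completion.

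At the end, every index is settled and $\varphi$ is $1$-Lipschitz. Moreover $\varphi(y_0)<\dots<\varphi(y_{r+1})$, because $\varphi$ is strictly increasing on $H$ and $X>0$. Hence the chosen occurrences of $Z_0,\dots,Z_{r+1}$ are disjoint and appear in this order. The substring between $Z_t$ and $Z_{t+1}$ has weight
$$\varphi(y_{t+1})-\varphi(y_t)\le y_{t+1}-y_t .$$
So all outer budgets are respected, and the inner ones are respected by Step 2. Therefore $\tau$ fits $s'$. ∎

### 5.3 From Uninformative Queries to a Lower Bound

**The hard distribution.** Choose an ordered pair $(a,b)$ of distinct letters of $\Sigma$ uniformly. Choose an integer $\ell\in[n/2,n]$ uniformly. Fill the free positions of an infinite concatenation of $J$-blocks independently and uniformly with $a$ and $b$. Let $s$ be the prefix of length $\ell$.

Call a query $q$ *informative* for $s$ if $d(s',q)\ne d(s,q)$ for some host $s'$ similar to $s$.

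**Lemma 5.5.** *Let $d$ be $d_L$ or $d_I$. Suppose that each permitted query is informative with probability at most $p>0$ under the hard distribution. Then every randomized non-adaptive recovery algorithm makes $\Omega(n/(p\log n))$ queries.*

*Proof.* Suppose the algorithm makes at most $M$ queries. Fix its coins so that it succeeds with probability at least $2/3$ under the hard distribution. By Markov's inequality, more than $4Mp$ of its queries are informative with probability at most $1/4$.

Condition on $a$, $b$, $\ell$ and the margins. By (H3), $s$ is now uniform on at least $2^{n/8}$ hosts, and these form at most $n+1$ similarity classes. A query $q$ has at most $2n+1$ possible answers, since $|d(s,q)-|q||\le n$. So a class with at most $4Mp$ informative queries produces at most $(2n+1)^{4Mp}$ answer vectors. At most that many of its hosts are recovered correctly. Therefore
$$\frac23\le\frac14+(2n+1)^{4Mp+1}\,2^{-n/8},$$
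which gives the claim. ∎

## 6 Recovery with Non-Adaptive Edit Distance Oracle Queries

### 6.1 The Lower Bound

Let $\delta=1/(2\Lambda+2)$. Call a query *mixed* if it has a substring that contains both $a$ and $b$, and in which one of the two has density at least $\delta$.

**Lemma 6.1.** *Let $s$ be a host of length $\ell$, and let $k$ be the number of positions of $q$ that carry $a$ or $b$. Suppose that $q$ is not mixed, that $k\le n/\Lambda^2$, and that $\big||q|-\ell\big|\ge(\Lambda+1)k$. Then $q$ is not informative for $s$ under $d_L$.*

*Proof.* We consider two cases.

*Case 1: $|q|\le\ell-(\Lambda+1)k$.* Embed $q$ in $s$ from left to right. Send each $a$ or $b$ to the next equal letter of $s$, and every other character to the next position. By (H1) this needs at most $|q|+Rk\le\ell$ positions. We obtain a matching of all $k$ letters with $|u_i|\ge|v_i|$ for all $i$, and its cost is $\ell-k$. Every matching costs at least $\sum_i|u_i|\ge\ell-k$. So the answer is $\ell-k$ for every host of length $\ell$.

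*Case 2: $|q|\ge\ell+(\Lambda+1)k$.* Take an optimal matching in (1), with letters $c_1,\dots,c_{k'}$, where $k'\le k$. Let $w$ be the length and put $g_i=\max\{|u_i|,|v_i|\}$. The resulting template fits $s$, and
$$\sum_ig_i\ge|q|-k'\ge\ell+\Lambda k' .$$

We check that it is separated. Suppose $c_i,\dots,c_{i'}$ are not all equal. The substring $c_iv_i\cdots v_{i'-1}c_{i'}$ of $q$ then contains both letters, so each has density less than $\delta$ in it. Its length therefore exceeds $(\Lambda+1)(i'-i+1)$. This gives $g_i+\dots+g_{i'-1}\ge\Lambda(i'-i)$.

By Lemma 5.4, the template fits every host $s'$ similar to $s$, say with gaps $u_i'$. Then
$$d_L(s',q)\le\sum_i\max\{|u_i'|,|v_i|\}\le\sum_ig_i=d_L(s,q).$$
Exchanging $s$ and $s'$ gives equality. ∎

**Proof of the lower bound in Theorem 1.1.** Fix a query with $|q|\le Cn$. Under the hard distribution, $\mathbb E[k]\le2Cn/\sigma$. We bound the probability that each hypothesis of Lemma 6.1 fails.

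1. By Markov's inequality, $\Pr[k>n/\Lambda^2]\le2C\Lambda^2/\sigma$.

2. Given $a$ and $b$, at most $3(\Lambda+1)k$ lengths $\ell$ satisfy $\big||q|-\ell\big|<(\Lambda+1)k$. There are at least $n/2$ possible lengths. Averaging over $a$ and $b$, this event has probability $O(C\Lambda/\sigma)$.

3. Suppose that a letter $c$ occurs $k_c$ times in $q$. Consider the intervals of positions in which $c$ has density at least $\delta$. A minimal subfamily with the same union covers each position at most twice. So the union has at most $2k_c/\delta$ positions, and contains at most that many different letters. Summing over $c$, the query is mixed for at most $2Cn/\delta$ unordered pairs $\{a,b\}$. This event has probability $O(C\Lambda n/\sigma^2)$.

Thus $q$ is informative with probability at most
$$p=O\Big(C\Lambda^2\Big(\frac1\sigma+\frac n{\sigma^2}\Big)\Big)=O\Big(\frac{C\Lambda^2n}{\sigma\min\{\sigma,n\}}\Big).$$
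By Lemma 5.5, the number of queries is $\Omega\big(\sigma\min\{\sigma,n\}/(C\Lambda^2\log n)\big)$. ∎

### 6.2 The Upper Bound

We use the queries of [HLWZZ23] for each letter, and include the short proof.

**Proof of the upper bound in Theorem 1.1.** Let $\#\notin\Sigma$. Query $c^j\#^{n-j}$ for all $c\in\Sigma$ and $1\le j\le n$. Let $N_c(j)$ be the number of $c$'s in $s$ at positions up to $j$. We claim that the answer is $n-N_c(j)$.

Aligning the two strings position by position has this cost. Conversely, the empty matching costs $n$. Consider a matching of $k\ge1$ letters whose last matched position in $s$ is $i$. Its last matched position in the query is at most $j$, so its cost in (1) is at least $n-k+(i-j)_+$. Since $k\le N_c(j)+(i-j)_+$, the claim follows.

The values $N_c(j)$ determine $s$. ∎

## 7 Recovery with Non-Adaptive Indel Distance Oracle Queries

### 7.1 The Lower Bound for General Alphabets

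Given $q$, $a$ and $b$, let $e$ be the more frequent of the two letters in $q$, with ties broken in a fixed way. Let $c$ be the other letter, let $k$ be its number of occurrences in $q$, and let $w$ count the occurrences of $e$.

**Lemma 7.1.** *Let $s$ be a host. If $k\le n/\Lambda^2$ and $|w(q)-w(s)|\ge\Lambda k$, then $q$ is not informative for $s$ under $d_I$.*

*Proof.* Similar hosts have the same length and the same weight, so it suffices to compare LCS values. Delete from $q$ all characters other than $a$ and $b$, which does not change these values.

*Case 1: $w(q)\le w(s)-\Lambda k$.* Embed $q$ greedily in $s$. Matching an $e$ skips no copy of $e$. By (H1), matching a $c$ skips fewer than $R$ copies. Since $w(q)+Rk\le w(s)$, the embedding succeeds. So the LCS is $|q|$ for every host similar to $s$.

*Case 2: $w(q)\ge w(s)+\Lambda k$.* Take an optimal matching in (2), and put $g_i=\max\{w(u_i),w(v_i)\}$. The resulting template fits $s$ and has at most $k$ letters. It is separated because all its letters equal $c$. Also $\sum_ig_i\ge w(q)\ge w(s)+\Lambda k$.

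By Lemma 5.4, it fits every host $s'$ similar to $s$. Formula (2) then gives $\mathrm{LCS}(s',q)\ge\mathrm{LCS}(s,q)$. Exchanging $s$ and $s'$ gives equality. ∎

**Proof of the first lower bound in Theorem 1.2.** Fix a query with $|q|\le Cn$. By Lemma 7.1, it can be informative only in the following two events.

1. *We have $k>n/\Lambda^2$.* Then both $a$ and $b$ occur more than $n/\Lambda^2$ times in $q$. At most $C\Lambda^2$ letters do so. This event has probability $O(C^2\Lambda^4/\sigma^2)$.

2. *We have $k\le n/\Lambda^2$ and $|w(q)-w(s)|<\Lambda k$.* By (H1),
$$w(q)>\frac n{4R}-\frac n\Lambda\ge\frac n{8R},$$
so $e$ is one of at most $8CR$ letters. Fix $a$, $b$ and the infinite word. By (H1), $w(s)$ takes any given value for at most $R$ lengths $\ell$. At most $3\Lambda k$ integers lie at distance less than $\Lambda k$ from $w(q)$. So the conditional probability of the event is at most $6\Lambda Rk/n$. For a fixed $e$, the values of $k$ sum to at most $Cn$ over all choices of $c$. The event therefore has probability $O(C^2\Lambda R^2/\sigma^2)$.

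Thus $p=O(C^2\Lambda^4/\sigma^2)$. By Lemma 5.5, the number of queries is $\Omega\big(\sigma^2n/(C^2\Lambda^4\log n)\big)$. ∎

### 7.2 A Linear Lower Bound for Queries of Any Length

For fixed alphabets, a direct argument removes the $n^{o(1)}$ loss and the restriction on length.

**Proof of the second lower bound in Theorem 1.2.** Fix two letters $a,b$, and let $s_{i,j}=a^iba^j$. Suppose that a query $q$ has $z$ copies of $a$. Let $T$ be the set of all $t$ such that some $b$ in $q$ is preceded by exactly $t$ copies of $a$.

The longest common subsequence without $b$ has length $\min\{i+j,z\}$. The longest one through a $b$ of type $t$ has length $1+\min\{i,t\}+\min\{j,z-t\}$. Consequently
$$\mathrm{LCS}(s_{i,j},q)=\min\{i+j,z\}+\mathbf 1[(i,j)\in P\cup Q],$$
where
$$P=\bigcup_{t\in T}\{(i,j):i\le t,\ j\le z-t\},\qquad Q=\bigcup_{t\in T}\{(i,j):i\ge t,\ j\ge z-t\}.$$
The set $P$ is closed downwards, and $Q$ is closed upwards.

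Suppose that $q$ distinguishes $s_{i+1,j}$ from $s_{i,j+1}$. Then $P$ or $Q$ contains exactly one of the points $(i+1,j)$ and $(i,j+1)$. By monotonicity, the same set contains exactly one of $(i,j)$ and $(i+1,j+1)$. For each of the two sets, this happens at most once on each diagonal.

Let $N=\lfloor n/4\rfloor$, and choose $i,j$ uniformly from $\{N,\dots,2N-1\}$. Let $s$ be one of $s_{i+1,j}$ and $s_{i,j+1}$, chosen uniformly. This square has $2N-1$ diagonals, so a fixed query distinguishes the two strings with probability at most $4/N$. An algorithm with $M$ queries therefore succeeds with probability at most $1/2+2M/N$. Hence $M\ge N/12$. ∎

### 7.3 The Upper Bound

We use the alternating-prefix queries of [HLWZZ26], and include a proof for completeness.

**Proof of the upper bound in Theorem 1.2.** The empty query gives $|s|$, after which every answer gives an LCS value. A query over $\{a,b\}$ sees only the subsequence of $s$ formed by these two letters. These subsequences, over all pairs, determine $s$. So it suffices to recover $s\in\{a,b\}^{\le n}$ with $2n+2$ queries.

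The queries $a^n$ and $b^n$ give the letter counts $n_a$ and $n_b$. Let $\alpha=abab\cdots$, and embed $s$ greedily in $\alpha$. The embedding ends by position $2n$. For $1\le t\le2n$, let $c=\alpha[t]$, let $e$ be the other letter, and query $q_t=\alpha[1,t]\,e^n$. Let $B_t$ be the number of $c$'s of $s$ placed at positions up to $t$. We claim that
$$\mathrm{LCS}(s,q_t)=n_e+B_t .$$

Following the greedy embedding up to position $t$, and then matching all remaining $e$'s, attains this value. Conversely, consider a common subsequence. If it contains no $c$, its length is at most $n_e$. Otherwise let $s[i]$ be its last $c$. Suppose that it omits $p$ copies of $e$ and $p'$ copies of $c$ from $s[1,i]$.

Each omitted letter can be accommodated by inserting two letters into $\alpha[1,t]$. So $s[1,i]$ is a subsequence of $\alpha[1,t+2p+2p']$, and its greedy embedding also ends within this prefix. Hence $s[1,i]$ has at most $B_t+p+p'$ copies of $c$. The common subsequence thus has length at most $(B_t+p)+(n_e-p)$, which proves the claim.

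Set $B_{-1}=B_0=0$. The greedy embedding uses position $t$ exactly when $B_t-B_{t-2}=1$. The used positions spell out $s$. ∎

## 8 Related Work

**Distance oracles.** The recovery model is due to [HLWZZ23]. The closest later work is [HLWZZ26], which gives linear non-adaptive schemes for binary strings under the edit, indel and dynamic time warping distances. It also gives the $O(\sigma^2n)$ scheme for the edit distance. Ruth and Lladser [RL23] study the edit distance problem as the metric dimension of Levenshtein graphs. Our one-round upper bounds are direct adaptations of the constructions in [HLWZZ23, HLWZZ26]; the contribution of Theorems 1.1 and 1.2 lies in the lower bounds.

**Mastermind.** Under the Hamming distance, $\Theta(n/\log n)$ non-adaptive queries are necessary and sufficient for binary strings of length $n$ [ER63, CM66]. For $\sigma=n$, the non-adaptive complexity is $\Theta(n\log n)$ [DDST16] and the adaptive complexity is $\Theta(n)$ [MS24]. The gap there is logarithmic, whereas ours is polynomial.

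**Techniques.** Our blocks are finite Toeplitz words in the sense of Jacobs and Keane [JK69]. Grouping a sparse set into well-separated clusters at many scales is a familiar device, used for example by Gács [Gác01]. The interval count in Section 6.1 is the covering argument behind the one-dimensional Hardy–Littlewood maximal inequality.

## 9 Open Problems

First, for the edit distance with $\sigma<n$, a gap remains between our lower bound of $\sigma^2n^{-o(1)}$ and the upper bound of $\sigma n$. The obstacle is that Lemma 5.4 does not handle clusters containing both letters. For binary strings, it is also open whether worst-case non-adaptive recovery from the edit distance needs $\Omega(n)$ queries, as it does for the indel distance.

Second, our $\sigma n$ upper bound uses one extra character. Can a deterministic non-adaptive algorithm achieve $\tilde O(\sigma n)$ without it?

Finally, our alphabet-dependent lower bounds weaken as the queries get longer. It would be interesting to determine the full trade-off between the number and the length of the queries, and to remove the factor $2^{O(\sqrt{\log n})}$.
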